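# Counting free fermions with infinitely many Fermi points: sharp limits of the Fisher–Hartwig formula

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the counting statistics of one-dimensional free fermions on a segment of length $L$ when the Fermi sea is an arbitrary bounded measurable set. Locally uniformly between the lines where Fisher–Hartwig branches switch, the logarithm of the generating function differs from its Gaussian part by at most a constant times the number $N(L)$ of Fermi points resolved on the scale $1/L$. On bounded parts of the switching lines, we count the zeros with the same accuracy. If the variance $V$ grows more slowly than any power of $L$, then for most $L$ the difference is asymptotic to $N(L)$ times the Barnes term of one Fermi point, so its order cannot be lowered. The Gaussian part gives the correct term of order $V$ whenever $V=O(\ln^2L)$. This threshold is sharp: for any $g(L)\to\infty$, we construct a sea with $V\le g(L)\ln^2L$ at large $L$ for which every normalized limit compatible with free-fermion statistics occurs along a subsequence.

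**Contents**

- I. Introduction and motivation
- II. Formulation of the problem
- III. Main results
- IV. Derivation of the uniform estimate using a solvable symbol
- V. Calculation of the Barnes term
- VI. Growth of the variance and construction of the examples
- VII. Summary and discussion

## I. Introduction and motivation

A Wiener–Hopf determinant is the Fredholm determinant of a convolution operator restricted to a segment of length $L$. Like a Toeplitz determinant, it is specified by a symbol $\sigma(k)$. If $\ln\sigma$ is smooth and decays, the logarithm of the determinant is asymptotically linear in $L$. Each jump of the symbol adds a multiple of $\ln L$, as described by the Fisher–Hartwig formula [1–3].

The simplest symbol with jumps arises in counting free fermions that fill the interval $|k|<k_F$. Let $\hat Q$ be the number of particles on the segment, $\chi=\langle e^{2\pi i\kappa\hat Q}\rangle$, and $x=k_FL$. Ivanov, Abanov, and Cheianov [4] derived the complete expansion of $\chi$ for $|\operatorname{Re}\kappa|<1/2$. They conjectured that it is a sum of branches $\sum_j\chi_*(\kappa+j,x)$, with

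$$\ln\chi_*(\kappa,x)=2i\kappa x-2\kappa^2\ln(2x)+2\ln[G(1+\kappa)G(1-\kappa)]+\sum_{n\ge1}f_n(\kappa)(ix)^{-n},\tag{1}$$

where $G$ is the Barnes function. The dominant branch switches on the lines $\operatorname{Re}\kappa=\pm1/2$. Series of this form have since been related to irregular conformal blocks [5,6].

In Eq. (1), each Fermi point contributes $-\kappa^2\ln L$ and one Barnes term. For finitely many Fermi points these contributions add up. A smooth dispersion relation, however, may have infinitely many Fermi points, and a growing segment then resolves more and more of them. We ask how far the terms of Eq. (1), and the switching of branches, extend to such states.

Two groups of earlier results bear on this question. The first concerns a fixed number of jumps. Landau and Widom [7] found the logarithmic term in the eigenvalue distribution for finite unions of intervals. At the eigenvalue $1/2$, a sampling argument gives an error of the order of the number of intervals [8]. For Toeplitz determinants, Claeys and Krasovsky [9] treated two merging singularities. Fahs [10] treated any fixed number of them for nonnegative symbols, with a bounded error. Bradinoff and Duits [11] subtracted the exact variance and bounded the higher cumulants for a class of functions with Fourier coefficients $O(1/n)$. For an indicator function, this decay forces the number of jumps to be finite.

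The second group concerns rough Fermi seas [12–15]. These works bound the correction to the linear term and show that it can grow almost linearly. They do not identify its dependence on $\kappa$.

In this work we prove a Fisher–Hartwig estimate for every bounded measurable Fermi sea and every $L$. Its error is linear in the number of resolved Fermi points, whatever their positions, and it controls the zeros on the switching lines. We then show that this error is attained by every sea whose variance grows more slowly than any power of $L$. Finally, we find the growth of the variance at which the $\kappa^2$ law can first fail. The threshold is $\ln^2L$.

Two ingredients of the proof are classical: smoothing a discontinuous symbol on the scale $1/L$ (compare Ref. [16]) and the exact solvability of Bernstein–Szegő symbols [17]. The step that reaches the switching lines is a bound on a perturbation determinant by a Poisson integral.

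## II. Formulation of the problem

A *Fermi sea* is a bounded measurable set $S\subset\mathbb R$ of positive measure. We denote its indicator function by $u$. If $S$ is a union of intervals, their endpoints are the *Fermi points*.

We write $f(k)=\int\hat f(q)e^{iqk}dq$ and call the support of $\hat f$ the spectrum of $f$. Let $P$ project $L^2(\mathbb R)$ onto the functions with spectrum in $|q|\le L/2$. Its kernel is $\sin[L(k-k')/2]/\pi(k-k')$. On the range of $P$ we define

$$W(\sigma)=P\sigma P=\int\sigma(k)\,|e_k\rangle\langle e_k|\,dk,\qquad e_k=P(\cdot,k),\qquad\|e_k\|^2=\frac L{2\pi}.\tag{2}$$

The trace norm of $W(\sigma)$ is therefore at most $L\|\sigma\|_1/2\pi$.

Put $s=2\pi i\kappa$ throughout. The generating function is

$$\chi(\kappa,L)=\det W(e^{su})=\prod_j[1+(e^s-1)\lambda_j],\tag{3}$$

where $\lambda_j\in(0,1)$ are the eigenvalues of $W(u)$. The mean and the variance of $\hat Q$ are

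$$\bar Q=\frac{L|S|}{2\pi},\qquad V(L)=\sum_j\lambda_j(1-\lambda_j)=\int|\hat u(q)|^2\min(|q|,L)\,dq.\tag{4}$$

We denote the higher cumulants by $\mathcal C_n$.

In the strip $\Sigma=\{|\operatorname{Re}\kappa|<1/2\}$, the function $\chi$ has no zeros, and $\ln\chi$ is the sum of the principal logarithms of the factors in Eq. (3). We separate its Gaussian part:

$$\ln\chi=\Phi+\mathcal E,\qquad\Phi(\kappa,L)=2\pi i\kappa\bar Q-2\pi^2\kappa^2V.\tag{5}$$

Thus $\mathcal E=O(\kappa^3)$ as $\kappa\to0$.

For a single interval, $\pi^2V=\ln(2x)+\gamma_E+1+o(1)$, where $\gamma_E$ is the Euler constant. The established leading terms of Eq. (1) [2,4] then say that

$$\lim_{x\to\infty}\mathcal E=2B(\kappa),\qquad B(\kappa)=\ln[G(1+\kappa)G(1-\kappa)]+(1+\gamma_E)\kappa^2=-\sum_{n\ge2}\frac{\zeta(2n-1)}n\kappa^{2n}.\tag{6}$$

This is the only Fisher–Hartwig result that we use, and we need it only for $\kappa\in[0,i]$.

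Let $\omega(h)=\|u(\cdot+h)-u\|_1$. We define the *number of resolved Fermi points* as

$$N(L)=\sup_{h>0}\ \omega(h)\min(L,1/h).\tag{7}$$

Below, $C$ denotes constants that may change from line to line, and $\asymp$ means that the ratio of the two sides lies between positive constants. We need the following properties.

1. The quantities $\lambda_j$ and $N$ are unchanged under the scaling $(S,L)\to(AS,L/A)$.

2. $N(L)$ is nondecreasing, $N(L)/L$ is nonincreasing, and $N\le2|S|L$. Also, $N$ is subadditive under unions of seas.

3. For a union of $m$ intervals, $N\le2m$, with equality if the Fermi points are at least $1/L$ apart. Conversely, if $N$ is bounded, then $u$ has bounded variation, so $S$ is a finite union of intervals up to a null set.

4. With absolute constants,

$$N(L)\asymp\int|\hat u(q)|^2\min(q^2/L,L)\,dq,\tag{8}$$

$$V(L)\asymp\int_0^LN(\ell)\frac{d\ell}\ell\ge N(L),\qquad0\le V(2L)-V(L)\le CN(L).\tag{9}$$

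The first three properties follow from the definitions. For the fourth, use $\omega(h)=4\pi\int|\hat u|^2(1-\cos qh)\,dq$ in the inequalities

$$L^2\int_0^{1/L}\omega(h)\,dh\le N(L)\le2L\sup_{h\le1/L}\omega(h),$$

the second of which holds because $\omega$ is subadditive. This gives Eq. (8), and Eq. (9) follows by comparison with Eq. (4). In particular, $N(L)/L\to0$ and $V(L)\to\infty$ for every sea.

## III. Main results

The zeros of $\chi$ on the switching line $\kappa=1/2+iy$ lie at $2\pi y=\ln[\lambda_j/(1-\lambda_j)]$. They are therefore counted by $n(t)=\#\{j:\lambda_j>t\}$.

**Theorem 1 (uniform estimate).** *For every $Y>0$ there is a constant $C_Y$ such that, for all Fermi seas, all $L>0$, and all $\kappa\in\Sigma$ with $|\operatorname{Im}\kappa|<Y$,*

$$\operatorname{Re}\mathcal E\le C_YN(L),\qquad|\operatorname{Im}\mathcal E|\le C_YN(L).\tag{10}$$

*Consequently, $|\mathcal E|\le C_KN(L)$ on each compact set $K\subset\Sigma$, with $C_K$ depending only on $K$. Moreover, for $|\ln[(1-t)/t]|<2\pi Y$,*

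$$\Big|n(t)-\bar Q-V\ln\frac{1-t}t\Big|\le C_YN(L).\tag{11}$$

On the switching line, $\Phi(\kappa)-\Phi(\kappa-1)=2\pi i(\bar Q-2\pi yV)$. Thus Eq. (11) says that the zeros are counted by the relative phase of two neighboring branches, as in Ref. [4], with a bounded error per Fermi point. It is also a nonasymptotic Landau–Widom formula for arbitrary bounded sets.

The next theorem gives the matching lower bound on $\mathcal E$.

**Theorem 2 (Barnes term).**

*(a) If $N(AL)/N(L)\to1$ for every $A>0$ along some sequence $L\to\infty$, then along that sequence, locally uniformly in $\Sigma$,*

$$\ln\chi=2\pi i\kappa\bar Q-2\pi^2\kappa^2V+[B(\kappa)+o(1)]\,N(L).\tag{12}$$

*(b) If $V(L)=L^{o(1)}$, then Eq. (12) holds as $L\to\infty$ outside a set of logarithmic density zero.*

*(c) The exceptional set cannot be dropped. For every $g(L)\to\infty$, there is a sea with $V\le g(L)\ln L$ at large $L$ for which Eq. (12) fails along a sequence.*

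For real $0<|\kappa|<1/2$ we have $B(\kappa)<0$. Hence no sea with $V=L^{o(1)}$ has $\mathcal E=o(N)$. Within this class, $\mathcal E$ stays bounded if and only if the number of Fermi points is finite.

We now turn to the term of order $V$. We say that a sea obeys the *Fisher–Hartwig law* if, locally uniformly in $\Sigma$,

$$\lim_{L\to\infty}\frac{\ln\chi-2\pi i\kappa\bar Q}V=-2\pi^2\kappa^2.\tag{13}$$

This is stronger than the central limit theorem [18], which holds for every sea but probes only $\kappa\sim V^{-1/2}$.

To describe the other possible limits, introduce the probability measure $\mu_L=V^{-1}\sum_j\lambda_j(1-\lambda_j)\delta_{\lambda_j}$. The ratio in Eq. (13) equals $\Lambda_{\mu_L}(\kappa)$, where

$$\Lambda_\mu(\kappa)=\int_{[0,1]}\frac{\ln[1+(e^s-1)\lambda]-s\lambda}{\lambda(1-\lambda)}\,d\mu(\lambda),\qquad\Lambda_\mu'(\kappa)=2\pi i\int\frac{d\mu(\lambda)}{\lambda-(1-e^s)^{-1}}.\tag{14}$$

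The first integrand extends continuously to $[0,1]$. Hence every subsequential limit of the ratio is $\Lambda_\mu$ for some probability measure $\mu$. The second formula shows that $\Lambda_\mu$ determines $\mu$, and that Lebesgue measure gives $-2\pi^2\kappa^2$.

We call $V$ *slowly varying* if $V(2L)/V(L)\to1$. A similar hypothesis appears in the central limit theorem of Diaconis and Evans [19].

**Theorem 3 (criterion).** *If $V$ is slowly varying, the sea obeys the law (13). If $V$ is not slowly varying, there is a sea that violates (13) and whose variance is $\asymp V(L)$ at large $L$.*

**Theorem 4 (threshold).**

*(a) Every sea with $V=O(\ln^2L)$ has slowly varying variance and obeys (13).*

*(b) For every $g(L)\to\infty$ there is a sea $S\subset[0,1]$, made of intervals accumulating only at $0$, with two properties. First, $V\le g(L)\ln^2L$ at large $L$. Second, for every probability measure $\mu$ on $[0,1]$, the ratio in Eq. (13) tends to $\Lambda_\mu$ along some sequence $L\to\infty$.*

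In part (b), the choice $\mu=\delta_0$ gives the Poisson limit $e^s-1-s$, which shows no switching at all. A purely atomic $\mu$ with dense atoms gives, by Stieltjes inversion, a limit that cannot be continued across any part of the switching lines. Even at this order, there is then no analytic branch whose shifts could be summed as in Ref. [4].

An example exactly at the threshold is $S=\bigcup_{n\ge0}[4^{-n}/2,4^{-n}]$. Here $\omega(h)=h[\log_2(1/h)+O(1)]$ for small $h$, so $N=\log_2L+O(1)$ and $V\asymp\ln^2L$. Equation (12) holds with no exceptional set, and the constant term of Eq. (1) becomes $B(\kappa)\log_2L$.

## IV. Derivation of the uniform estimate using a solvable symbol

Fix $Y$ and let $\Sigma_Y=\Sigma\cap\{|\operatorname{Im}\kappa|<Y\}$. By scaling, we may give $L$ any convenient value. We smooth $u$ on the unit scale and take $L\ge L_0$, where $L_0\ge1$ will depend only on $Y$. Put $N_1=N(1)\le N(L)$. In this section, constants $C$ depend only on $Y$, and constants $C_L$ depend also on $L$.

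### A. Smoothing

Define

$$\psi(k)=\tfrac12(1+k^2)^{-3/2},\qquad a=u*\psi,\qquad v=a(1-a),\qquad\phi(z)=\int\frac{a(k)\,dk}{k-z}\quad(\operatorname{Im}z>0).$$

Since $\int\psi=1$, we have $0<a<1$ and $v\le|u-a|$. The bound $\omega(h)\le N_1(1+|h|)$ gives

$$\int v\,dk\le\|u-a\|_1\le\int\psi\,\omega\,dh\le CN_1.\tag{15}$$

We also have

$$v(k+h)\le C(1+|h|)^3v(k),\qquad\int_k^{k+1}|u-a|\,dk'\le Cv(k).\tag{16}$$

The first inequality holds for $\psi$, hence for $a$ and $1-a$, and hence for $v\asymp\min(a,1-a)$. For the second, the bound $|u-a|\le u+a$ gives $Ca(k)$, and the bound $|u-a|\le(1-u)+(1-a)$ gives $C(1-a(k))$.

Write $\phi=u*\Psi$, where $\Psi(z)=\int\psi(k)(k-z)^{-1}dk$. Moving the contour to $\operatorname{Im}k=-(1+|\operatorname{Re}k|)/4$ shows that

$$|\Psi^{(n)}(z)|\le C(1+|z|)^{-n-1},\qquad n=0,1,2,\quad\operatorname{Im}z\ge0.$$

Thus $\phi$ is smooth up to the real line, where $\operatorname{Im}\phi=\pi a$. It is bounded, although this bound depends on $S$. The following bounds do not:

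$$|\phi'(z)|\le C,\qquad|\phi(k+h)-\phi(k)|\le C\ln(2+|h|),\qquad|\phi'(k)|^2+|\phi''(k)|\le Cv(k).\tag{17}$$

The first two follow by integrating $|\Psi'|$ and $|\Psi(\cdot+h)-\Psi|$.

For the third, note that $\Psi'$ and $\Psi''$ have zero integrals, so $u$ may be replaced by $u-1$ in the convolutions. Therefore, both for $f=a(k)$ and for $f=1-a(k)$,

$$|\phi''(k)|\le Cf,\qquad|\phi'(k)|\le C(Xf+X^{-1})\quad\text{for all }X\ge1.$$

The latter bound comes from splitting the convolution at distance $X$. Taking $X=f^{-1/2}$ completes the proof of Eq. (17). This step dictates the $|k|^{-3}$ tail of $\psi$.

### B. The solvable symbol

Fix a real even Schwartz function $\rho$ with $\int\rho=1$ and spectrum in $|q|\le1/2$. Put $\rho_L(k)=L\rho(Lk)$. Since $e^{sa}=e^{\kappa\phi}e^{-\kappa\bar\phi}$, we define

$$p_+=e^{-\kappa\phi}*\rho_L,\qquad p_-=e^{\kappa\bar\phi}*\rho_L,\qquad b=\frac1{p_+p_-}.$$

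The function $p_+$ is bounded and analytic in the upper half-plane, with spectrum in $[0,L/2]$. The function $p_-$ is bounded and analytic in the lower half-plane, with spectrum in $[-L/2,0]$.

On the real line,

$$p_+(k)e^{\kappa\phi(k)}=\int\rho_L(h)\,e^{-\kappa[\phi(k-h)-\phi(k)]}\,dh.$$

By Eqs. (16) and (17), the second $h$-derivative of the exponential is at most $Cv(k)(1+|h|)^C$ in modulus. Its $k$-derivative is at most $Cv(k)|h|(1+|h|)^C$. Since $\rho$ is even, the integral equals $1+O(L^{-2}v)$, and its derivative is $O(L^{-1}v)$.

By the maximum principle, $p_+e^{\kappa\phi}=1+O(L^{-2})$ throughout the upper half-plane. The same reasoning applies to $p_-$. For $L_0$ large enough, we may therefore write

$$p_\pm=e^{-\beta_\pm},\qquad\beta_+=\kappa\phi+\eta_+,\qquad\beta_-=-\kappa\bar\phi+\eta_-,\qquad|\eta_\pm|\le\frac{Cv}{L^2},\qquad|\eta_\pm'|\le\frac{Cv}L.\tag{18}$$

The functions $\beta_\pm$ are square integrable, and they are bounded and analytic in the respective half-planes. Thus $b=e^\beta$ with $\beta=sa+\eta$ and $\eta=\eta_++\eta_-$. We enlarge $L_0$ so that $|\eta|\le v$.

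Let $\sigma=e^{su}$ and $\sigma_\theta=(1-\theta)b+\theta\sigma$ for $0\le\theta\le1$. With $f=\min(a,1-a)$,

$$|\operatorname{Im}\beta-\pi\operatorname{Re}\kappa|\le2\pi|\operatorname{Re}\kappa|(\tfrac12-f)+f\le\max(\pi|\operatorname{Re}\kappa|,\tfrac12)<\frac\pi2.$$

Hence the real part of $e^{-i\pi\operatorname{Re}\kappa}b$ has a positive lower bound. The same is true with $\sigma$, and therefore with $\sigma_\theta$, in place of $b$. So every $W(\sigma_\theta)$ is invertible.

It follows that $\det W(\sigma_\theta)$ has a unique continuous logarithm on the convex set $\Sigma_Y\times[0,1]$ that vanishes at $\kappa=0$. At $\theta=1$ this logarithm is $\ln\chi$.

### C. Inverse and determinant of $W(b)$

Let $\Pi_<$ and $\Pi_>$ project onto the spectra $q<-L/2$ and $q>L/2$. Consider the operator

$$R=p_+p_--p_+\Pi_<p_--p_-\Pi_>p_+.$$

The form $R=p_+(1-\Pi_<)p_--p_-\Pi_>p_+$ shows that its range has spectrum in $q\ge-L/2$. The form $R=p_-(1-\Pi_>)p_+-p_+\Pi_<p_-$ shows that it has spectrum in $q\le L/2$. Furthermore,

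$$bR=1-p_-^{-1}\Pi_<p_--p_+^{-1}\Pi_>p_+,$$

and $P$ annihilates the last two terms because $p_\pm^{-1}$ are bounded and analytic. Thus $R=W(b)^{-1}P$. Its kernel $\langle e_k,W(b)^{-1}e_{k'}\rangle$ is

$$R(k,k')=\frac{p_-(k)p_+(k')e^{iL(k-k')/2}-p_+(k)p_-(k')e^{-iL(k-k')/2}}{2\pi i(k-k')},\qquad bR(k,k)=\frac L{2\pi}+\frac{\beta_+'-\beta_-'}{2\pi i}.\tag{19}$$

By Eq. (2), $\partial_\kappa\ln\det W(b)=\int(\partial_\kappa\beta)\,bR(k,k)\,dk$. The differentiation is justified by analyticity in $\kappa$ and the integrable bounds (18). Integrating from $\kappa=0$, we obtain the exact formula

$$\ln\det W(b)=\frac L{2\pi}\int\beta\,dk+\frac12[\beta,\beta],\qquad[f_1,f_2]=\int|q|\,\hat f_1(q)\hat f_2(-q)\,dq.$$

We have $|[f_1,f_2]|\le\|f_1'\|_2\|f_2\|_2$. Also $\|a'\|_2^2\le CN_1$, by Eqs. (15) and (17). Together with Eq. (18), this gives

$$\Big|\ln\det W(b)-s\bar Q-\frac{s^2}2[a,a]\Big|\le\frac{CN_1}L.\tag{20}$$

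Next, $\hat a=\hat u\tilde\psi$, where $\tilde\psi=2\pi\hat\psi$ satisfies $|1-\tilde\psi|\le C|q|$ and $|\tilde\psi|\le C/(1+|q|)$. Hence $|q|\tilde\psi^2$ differs from $\min(|q|,L)$ by at most $C_L\min(q^2,1)$. By Eq. (8),

$$|[a,a]-V(L)|\le C_LN_1.\tag{21}$$

### D. Return to the sharp symbol

Now set $L=L_0$. Factor $\sigma-b=w_1w_2$ with $|w_1|=|w_2|$, and let $T=w_1Rw_2$. This operator is of trace class, and

$$\det W(\sigma_\theta)=\det W(b)\,\det(1+\theta T).$$

The left side does not vanish for $0\le\theta\le1$, so no eigenvalue $\tau_j$ of $T$ lies in $(-\infty,-1]$. With principal logarithms in the sum,

$$\ln\chi=\ln\det W(b)+\sum_j\ln(1+\tau_j).\tag{22}$$

Since $|\sigma-b|\le C|u-a|$ and $R(k,k)$ is bounded, $|\operatorname{tr}T|\le CN_1$.

To bound the Hilbert–Schmidt norm of $T$, put $F=e^\phi$. On the real line, $|p_\pm|\asymp|F|^{\mp\operatorname{Re}\kappa}$. Because $|\operatorname{Re}\kappa|<1/2$, Eq. (19) gives

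$$|R(k,k')|^2\le C\,\frac{|F(k)/F(k')|+|F(k')/F(k)|}{1+(k-k')^2}.$$

For $|k-k'|\le1$ we used that $\beta_\pm'$ are bounded.

By Eqs. (16) and (17), $|F|$ and $v$ change by bounded factors over unit distances. Moreover, $v|F|\le|F|\sin\pi a=\operatorname{Im}F$. The second bound in Eq. (16) and the Poisson formula now yield

$$\int\frac{|u-a|\,|F|\,dk}{1+(k-k')^2}\le C\int\frac{\operatorname{Im}F(k)\,dk}{1+(k-k')^2}=C\pi\operatorname{Im}F(k'+i)\le C|F(k')|.$$

Multiplying by $|u-a|(k')/|F(k')|$ and integrating, we find

$$\|T\|_{\rm HS}^2\le C\|u-a\|_1\le CN_1.$$

The constant stays bounded as $\kappa$ approaches the switching lines.

For $\tau\notin(-\infty,-1]$,

$$\ln|1+\tau|\le\operatorname{Re}\tau+\tfrac12|\tau|^2,\qquad|\arg(1+\tau)-\operatorname{Im}\tau|\le C|\tau|^2.$$

Also $\sum\tau_j=\operatorname{tr}T$ and $\sum|\tau_j|^2\le\|T\|_{\rm HS}^2$ [20]. Equations (20)–(22) therefore prove Eq. (10).

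The bound on the harmonic function $\operatorname{Im}\mathcal E$ bounds $\mathcal E'$ on compact sets. Since $\mathcal E(0)=0$, it bounds $\mathcal E$ there too.

Finally, let $\kappa\to1/2+iy$ with $2\pi y=\ln[t/(1-t)]$. If $t$ is not an eigenvalue, then $\operatorname{Im}\ln\chi\to\pi n(t)$, while $\operatorname{Im}\Phi\to\pi(\bar Q-2\pi yV)$. This proves Eq. (11) for such $t$. Right continuity of $n(t)$ gives the remaining values. ∎

## V. Calculation of the Barnes term

### A. Separated Fermi points

Consider a sequence of pairs $(S,L)$ in which $S$ is a union of $m$ intervals, with $m$ allowed to vary. Suppose that $L$ times the least distance between Fermi points tends to infinity. We claim that

$$\mathcal E/2m\to B\quad\text{locally uniformly in }\Sigma.\tag{23}$$

By Theorem 1, these functions form a normal family. We may therefore assume that they converge to some $E$, and we must show that $E=B$.

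For real bounded integrable $f_0$ and $f_1$, differentiation along $w_\theta=e^{(1-\theta)f_0+\theta f_1}$ gives

$$\ln\frac{\det W(e^{f_1})}{\det W(e^{f_0})}=\int_0^1d\theta\int(f_1-f_0)\,\mathcal D[w_\theta]\,dk,\tag{24}$$

where

$$0\le\mathcal D[w](k)=w(k)\langle e_k,W(w)^{-1}e_k\rangle\le\frac L{2\pi}\frac{\sup w}{\inf w}.$$

For real $s$ we have $p_-=\overline{p_+}$, so $\eta$ is real. Applying Eq. (24) to $sa$ and $sa+\eta$, and using Eqs. (18) and (20), we get

$$\ln\det W(e^{sa})=s\bar Q+\frac{s^2}2[a,a]+O(N_1/L),\qquad L\ge L_0.\tag{25}$$

Take $\kappa\in[0,i]$, and rescale the whole sequence to one fixed length $L\ge L_0$. Equations (24) and (25) give

$$\mathcal E=\frac{s^2}2([a,a]-V)+J+O(m/L),\qquad J=s\int_0^1d\theta\int(u-a)\,\mathcal D[w_\theta]\,dk,$$

where $w_\theta=e^{s[a+\theta(u-a)]}$.

Let $k_j$ be the Fermi points, with $\epsilon_j=1$ at left endpoints and $\epsilon_j=-1$ at right endpoints. Let $\Theta$ be the Heaviside function. The function $\Delta=\Theta-\Theta*\psi$ is odd and integrable, and $u-a=\sum_j\Delta(\epsilon_j(k-k_j))$. Since $\mathcal D$ commutes with translations and reflections,

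$$J=\sum_{j=1}^{2m}s\int_0^1d\theta\int\Delta(k)\,\mathcal D[w_\theta(k_j+\epsilon_j\,\cdot)](k)\,dk.$$

Choose one index $j$ in each member of the sequence, in any way. The symbols $w_\theta(k_j+\epsilon_jk)$ then converge boundedly and almost everywhere to $e^{s(\Theta*\psi+\theta\Delta)}$. The corresponding operators $W$ converge strongly. So do their inverses, which are uniformly bounded.

By dominated convergence, the chosen term of $J$ tends to a limit $J_L(\kappa)$ that is independent of the sequence and of the choice of indices. Hence $J/2m\to J_L$.

The numbers $([a,a]-V)/2m$ are bounded, by Eq. (21). Passing to a subsequence, we find a constant $c_L$ such that

$$|E(\kappa)-J_L(\kappa)-c_L\kappa^2|\le C/L\qquad\text{on }[0,i].$$

By Eq. (6), the same argument for a single interval gives this inequality for $B$, possibly with another $c_L$.

Thus $E-B$ lies within $2C/L$ of a multiple of $\kappa^2$ on $[0,i]$, for every large $L$. It is therefore itself such a multiple. Both functions are $O(\kappa^3)$, so $E=B$ on the segment, and hence in $\Sigma$. This proves Eq. (23).

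### B. Reduction to separated Fermi points

Rescale to $L=1$, and suppose that $N(A)\le(1+\delta)N(1/A)$ with $A\ge4$ and $\delta\le1$. We show that there is a finite union of intervals $S'$, with Fermi points more than $A/4$ apart, such that

$$|S\triangle S'|\le(4/A+\delta A/2)\,N(1).\tag{26}$$

The supremum defining $N(1/A)$ is attained at some $H$, and

$$N(1/A)\max(H,A)=\omega(H)\le N(A)\max(H,1/A).$$

Hence $H\ge A/2$ and $\omega(H)/H\ge N(1/A)$. Put $M=\lfloor AH\rfloor$ and $h=H/M\in[1/A,2/A]$. Then

$$\frac{\omega(h)}h-\frac{\omega(H)}H\le N(A)-N(1/A)\le\delta N(1).\tag{27}$$

For $\xi\in[0,h)$, let $u_\xi$ equal $u(\xi+jh)$ on $[\xi+jh,\xi+(j+1)h)$, $j\in\mathbb Z$. The average of $\|u-u_\xi\|_1$ over $\xi$ is

$$\frac1h\int_0^h\omega\le hN(A)\le\frac{4N(1)}A.$$

Call a jump of $u_\xi$ *bad* if another jump lies within distance $A/4$. Let $r_j$ be the number of jumps in the window $(\xi+jh,\xi+jh+H]$. The averages over $\xi$ of $\sum_jr_j$ and $\sum_j(r_j\bmod2)$ are $M\omega(h)/h$ and $M\omega(H)/H$, respectively.

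Each bad jump lies in at least $M/2$ windows with $r_j\ge2$. In such a window, $r_j-(r_j\bmod2)\ge r_j/2$. By Eq. (27), the average number of bad jumps is thus at most $4\delta N(1)$.

As long as two neighboring jumps lie within distance $A/4$, remove both by changing the function between them. Each step removes two bad jumps and costs at most $A/4$ in $L^1$. The total distance from $u$, averaged over $\xi$, is at most the right side of Eq. (26). Some $\xi$ therefore gives the required $S'$.

Under the hypothesis of Theorem 2(a), we can let $A\to\infty$ so slowly along the sequence that $\delta A\to0$. Then $|S\triangle S'|=o(N(1))$. By Eq. (7), replacing $S$ by $S'$ changes $N(1)$ by at most $2|S\triangle S'|$. So $S'$ has $(1+o(1))N(1)$ Fermi points.

Finally, $\mathcal E=\sum_jf_\kappa(\lambda_j)$, where $f_\kappa$ is Lipschitz on $[0,1]$, locally uniformly in $\kappa$. For eigenvalues in decreasing order, the Lidskii inequality [20] and Eq. (2) give

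$$\sum_j|\lambda_j-\lambda_j'|\le|S\triangle S'|/2\pi.$$

Thus $\mathcal E$ changes by $o(N(1))$, and Eq. (23) proves Theorem 2(a).

For part (b), the function $f(r)=\ln N(e^r)$ is nondecreasing, and it is $o(r)$ by Eq. (9). For each integer $n\ge1$,

$$\frac1X\int_0^X[f(r+n)-f(r-n)]\,dr\le\frac{2n}X[f(X+n)-f(-n)]\to0.$$

Hence the nonnegative function $\sum_n2^{-n}\min\{1,f(r+n)-f(r-n)\}$ has mean zero. It therefore tends to zero outside a set of $r=\ln L$ of density zero. Outside that set, part (a) applies. ∎

## VI. Growth of the variance and construction of the examples

### A. Sufficient conditions

By Theorem 1, the law (13) holds if $N/V\to0$. Equation (9) and the monotonicity of $N$ give

$$N(L)\ln A\le CV(AL),\qquad A>1.\tag{28}$$

If $V$ is slowly varying, then $\limsup N/V\le C/\ln A$ for every $A$, so $N/V\to0$. Conversely, $N/V\to0$ implies slow variation, by the last bound in Eq. (9). This proves the first half of Theorem 3.

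Now let $V=O(\ln^2L)$. Equation (28) with $A=L$ gives $N=O(\ln L)$. If $N$ is unbounded, then $V/\ln L\to\infty$ by Eq. (9), so $N/V\to0$. If $N$ is bounded, the same conclusion follows from $V\to\infty$. This proves Theorem 4(a).

### B. Superposition of seas

Let a sea $S$ be a finite or countable disjoint union of seas $S_i$. Define their *interaction* as

$$I=\sum_{i\ne j}\int_{S_i}\int_{S_j}\frac{dk\,dk'}{(k-k')^2}.$$

For all $L$ and $n\ge1$,

$$\Big|\operatorname{tr}W(1_S)^n-\sum_i\operatorname{tr}W(1_{S_i})^n\Big|\le2^nI.\tag{29}$$

Indeed, $W(1_S)$ has the same nonzero eigenvalues as $1_SP1_S=D+X$, where $D$ is the block-diagonal part. We have $\|D\|\le1$, $\|X\|\le1$, and $\|X\|_{\rm HS}^2\le I$. In the expansion of $\operatorname{tr}(D+X)^n$, the terms with one factor $X$ vanish. Each term with more such factors is at most $I$ in modulus.

Thus each cumulant, and each moment of the measure $V\mu_L$, is additive up to $O(I)$, uniformly in $L$.

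### C. A sea with all possible limits

We first show that the measures $\mu_1$ of finite unions of intervals are weakly dense among the probability measures on $[0,1]$. It suffices to approximate a finite sum $\mu=\sum_ic_i\delta_{t_i}$ with $0<t_i<1$.

Take disjoint intervals of lengths $c_i/[t_i(1-t_i)]$. Let $f$ equal $t_i$ on the $i$th interval and zero elsewhere. The first Szegő theorem [21] states that

$$\operatorname{tr}W(f)^n\sim\frac L{2\pi}\int f^n\,dk\qquad(L\to\infty).$$

Hence the measure $\mu_L$ formed from the eigenvalues of $W(f)$ tends to $\mu$. Fix a large $L$.

Now divide the $i$th interval into many equal cells, and fill a subinterval of relative length $t_i$ in each. As the cells shrink, the Fourier transform of the resulting indicator $u$ tends to $\hat f$ uniformly on $[-L,L]$. So $W(u)\to W(f)$ in the Hilbert–Schmidt norm, and the two traces are equal. All moments therefore converge. Rescaling to $L=1$ proves the density.

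Choose finite unions of intervals $\Gamma_1,\Gamma_2,\dots$ whose measures $\mu_1$ have every probability measure as a limit point. By Eq. (9), their variances satisfy

$$V_j(\ell)\le A_j\ln(1+\ell)\qquad\text{for all }\ell>0,$$

with some constants $A_j$.

Let $S_j$ consist of $M_j=\lceil K_j\ln L_j\rceil$ translates of $\Gamma_j/L_j$, placed with period $L_j^{-1/2}$ and starting at $2^{-j}$. We choose the parameters inductively. First take $K_j\ge1$ such that

$$K_jV_j(1)\ge j\Big(1+\sum_{i<j}A_iM_i\Big).\tag{30}$$

Then take $L_j\ge4$ so large that the following conditions hold.

1. $S_j\subset[2^{-j},3\cdot2^{-j-1}]$.
2. The new translates are disjoint, and their interaction with one another and with the earlier sets is at most $2^{-j}$.
3. $A_jM_jL_j^{-1/2}\le2^{-j}$, and $L_j^{1/2}\ge L_i$ for all $i<j$.
4. $g(L)\ge2^{j+3}A_jK_j$ for all $L\ge L_j^{1/2}$.

All four hold for large $L_j$. Indeed, the diameter of $S_j$ is $O(L_j^{-1/2}\ln L_j)$ and the added interaction is $O(L_j^{-1}\ln^2L_j)$, with constants already fixed.

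For $S=\bigcup_jS_j$, the total interaction of all the translates is at most one. By Eq. (29),

$$V(L)=\sum_jM_jV_j(L/L_j)+O(1),$$

and each moment of $V\mu_L$ decomposes in the same way.

If $L\le L_j^{1/2}$, the $j$th term is at most $2^{-j}$. Otherwise it is at most

$$4A_jK_j\ln^2L\le2^{-j-1}g(L)\ln^2L.$$

Hence $V\le g(L)\ln^2L$ at large $L$.

At $L=L_j$, the later terms sum to at most one. The earlier terms sum to at most $\sum_{i<j}A_iM_i\ln L_j$. By Eq. (30), the $j$th term carries a fraction $1-O(1/j)$ of the total mass.

Each moment of $\mu_{L_j}$ therefore differs by $o(1)$ from the corresponding moment of the measure $\mu_1$ of $\Gamma_j$. So every probability measure is a limit point of $\mu_{L_j}$. This proves Theorem 4(b). ∎

### D. Small pockets

The two remaining statements follow from one construction. Suppose that $L_j\to\infty$, and that integers $M_j\to\infty$ satisfy $M_j/L_j\to0$. Pass to a subsequence for which

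$$M_j/L_j\le16^{-j-1},\qquad M_j\ge jM_{j-1},\qquad M_j/L_j\le M_{j-1}/(jL_{j-1}).$$

Let $S_j$ consist of $M_j$ intervals of length $1/L_j$, placed with period $(M_jL_j)^{-1/2}$ and starting at $2^{-j}$. We claim that the sea $S^*=\bigcup_jS_j$ satisfies

$$N^*(L)\le C\sup_jM_j\min(1,L/L_j),\qquad\mathcal C_3^*(L_j)=(c_0+o(1))M_j,\qquad c_0>0.\tag{31}$$

The value of $N$ for $S_j$ is at most $2M_j\min(1,L/L_j)$. Summing two geometric series gives the first bound.

For the second, the interaction between different $S_j$ is finite. The interaction among the intervals of one $S_j$ is $O(M_j^2/L_j)=o(M_j)$. By Theorem 1, the third cumulants at $L_j$ of the sets $S_i$ with $i\ne j$ sum to $O(M_j/j)$.

Equation (29) now gives the claim, with $c_0=\sum\lambda(1-\lambda)(1-2\lambda)$ computed for a unit interval at $L=1$. This number is positive because these eigenvalues sum to $1/2\pi<1/2$.

To prove Theorem 2(c), choose an unbounded increasing concave function $g_0$ with $g_0(0)=0$ and $g_0=o(\min(g,L))$. Put $M_j=\lfloor g_0(L_j)\rfloor$. Then $N^*\le Cg_0$, so $V^*\le g\ln L$ at large $L$. The ratio $\mathcal C_3^*(L_j)/N^*(L_j)$ stays away from zero. Since $B$ has no cubic term, Eq. (12) fails along $L_j$.

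To finish Theorem 3, let $S$ have a variance that is not slowly varying. If $S$ violates (13), there is nothing to prove. Otherwise its third cumulant is $o(V)$.

By Section VI A, there are $L_j\to\infty$ and $c>0$ with $N(L_j)\ge cV(L_j)$. Put $M_j=\lfloor N(L_j)\rfloor$. The monotonicity of $N$ and of $N/L$ gives $N^*\le CN$, and hence $V^*\le CV$.

Join to $S$ a translate of $S^*$ at a positive distance from it. By Eq. (29), the union has variance $V+V^*+O(1)\asymp V$. Its third cumulant at $L_j$ is $(c_0+o(1))M_j$, which is not $o(V)$. The union therefore violates (13). ∎

## VII. Summary and discussion

The first three terms of the expansion (1) extend to different classes of Fermi seas. The linear term needs no hypothesis. The $\kappa^2$ term is guaranteed by $V=O(\ln^2L)$. The Barnes term, with no exceptional lengths, is guaranteed by $V=O(\ln L)$, which means finitely many Fermi points. Neither growth condition can be relaxed by a factor tending to infinity. If a set of lengths of logarithmic density zero is discarded, Eq. (12) holds for all seas with $V=L^{o(1)}$.

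One application concerns cumulants. Applying Eq. (10) on circles $|\kappa|=r$ with $r\to1/2$ gives, for every sea and every $L$,

$$|\mathcal C_n|\le C\,n!\,\pi^{-n}N(L),\qquad n\ge3,$$

with an absolute constant. Whenever Eq. (12) holds, the fourth cumulant counts the resolved Fermi points:

$$\mathcal C_4\sim-\frac{3\zeta(3)}{4\pi^4}N(L).$$

A second application concerns the Rényi entanglement entropies $\mathcal S_\alpha=\sum_jh_\alpha(\lambda_j)$. Here $h_\alpha(\lambda)=\ln[\lambda^\alpha+(1-\lambda)^\alpha]/(1-\alpha)$, and $\alpha=1$ is understood as a limit. *If $V$ is slowly varying, then for every $\alpha>0$,*

$$\lim_{L\to\infty}\frac{\mathcal S_\alpha}V=\int_0^1\frac{h_\alpha(\lambda)\,d\lambda}{\lambda(1-\lambda)}=\frac{\pi^2}6\Big(1+\frac1\alpha\Big).\tag{32}$$

For finitely many Fermi points, this relation is known [22].

Since $\mu_L$ tends to Lebesgue measure, only the eigenvalues near $0$ and $1$ need an argument. For real $s$, the function $\ln\det W(e^{sa})-s\bar Q$ is concave in $L$, by the Hadamard–Fischer inequality. By Eq. (25), it has a finite limit as $L\to\infty$. It therefore never exceeds that limit, which is $s^2[a,a]/2\le Cs^2V(1)$.

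For $s\ge1$, rescale to $L=e^{-s}$ and apply Eq. (24) to $\pm sa$ and $\pm su$. The two differences are at most $CsN_1\le CsV(1)$. Adding the results and undoing the scaling, we find

$$\sum_j\ln[1+4\sinh^2(s/2)\,\lambda_j(1-\lambda_j)]\le Cs^2V(e^sL).$$

So at most $Cs^2V(e^sL)$ eigenvalues satisfy $\lambda_j(1-\lambda_j)\ge e^{-s}$.

Fix $0<p<\min(\alpha,1)$. Slow variation gives $V(e^sL)\le Ce^{ps/2}V(L)$ for all $s\ge1$ and large $L$. Summing over integer $s$, we get $\sum_j[\lambda_j(1-\lambda_j)]^p=O(V)$. Since $h_\alpha=o([\lambda(1-\lambda)]^p)$ at the endpoints, Eq. (32) follows.

In particular, $\mathcal S_1/V\to\pi^2/3$ for every sea with $V=O(\ln^2L)$. This threshold is again sharp: in the example of Theorem 4(b), the ratio tends to infinity along any sequence with $\mu_L\to\delta_0$.

We have not determined how the constants in Theorem 1 grow with $|\operatorname{Im}\kappa|$. Nor have we found the terms beyond Eq. (12), which would replace the series $\sum_nf_n(\kappa)(ix)^{-n}$ of Ref. [4] for an infinite number of Fermi points.
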